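# Beyond the Quadratic Surrogate: A Population Overlap Law for Nonlinear Training at Finite Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlap fluctuation law of *Beyond Spectra* expresses the cost of training noise through two spectra and the alignment of their eigenvectors. It concerns a quadratic surrogate, and it has been reduced to population quantities there only for Gaussian ridge regression. We prove a population overlap law for the exact trained parameters at any noise level. It covers strongly convex learning and gradient descent on the first layer of a nonconvex network. The inputs need not be Gaussian or have independent coordinates. The labels, losses and minibatches may depend on them arbitrarily. The error is linear in the concentration scale of quadratic forms of one input, giving $O(d^{-1/2})$ under the Hanson–Wright inequality. This rate is optimal, and for bounded inputs the concentration hypothesis is necessary. We also obtain a transfer law for trained Hessians without a freeness assumption, and a closed formula for the local law at every stable minimum of a nonconvex loss.

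## 1 Introduction

Training noise is costly when it moves parameters in directions to which the test loss is sensitive. The paper *Beyond Spectra* (Anonymous; hereafter BS) formalizes this in its Theorem 1. If both losses are replaced by quadratics and the displacement has mean zero, then

$$\mathbb E[\Delta\mathcal L]=\tfrac12\iint\lambda_1\lambda_2\,O(\lambda_1,\lambda_2)\,\mu_{\rm test}(d\lambda_1)\mu_{\rm train}(d\lambda_2).$$

Here $O$ compares eigenvectors of the test Hessian with those of the displacement covariance. That covariance is itself an outcome of training, so a prediction requires replacing it by population quantities. BS does this for Gaussian ridge regression (its Theorem 3) and gives a transfer law for overlaps under a freeness assumption (its Theorem 2). In a nonlinear model, each sample's curvature depends on the trained parameters, and hence on all the other samples. Freeness can then no longer be taken for granted.

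The linear theory is well developed. It includes covariate shift (Tripuraneni et al., 2021), dimension-free risk formulas (Cheng & Montanari, 2022; Misiakiewicz & Saeed, 2024) and spectral filters (Cheng, 2026). Concentration of quadratic forms is the natural hypothesis for the underlying spectral law (Bai & Zhou, 2008; Yaskov, 2015). It also yields equivalents for products of resolvents (Louart, 2021) and local laws (Ma & Misiakiewicz, 2026). These results concern sums of independent sample contributions.

For nonlinear losses, Liao & Mahoney (2021) describe the Hessian at parameters independent of the data. Asgari et al. (2025) analyze local minima for Gaussian inputs and multi-index labels, including the Hessian spectrum at convex minimizers. Their matrix Marchenko–Pastur equation is the isotropic case of (6) below. Montanari & Wang (2026) study the Hessian along gradient descent for isotropic Gaussian inputs, and Cui (2026) studies influence diagnostics for M-estimators. Dynamical mean field theory describes gradient methods for designs with independent entries and a specified label model (Celentano et al., 2021).

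We show that the overlap structure of the response to noise needs no model for the labels and no independence between coordinates. The derivative of a trained parameter with respect to the noise is built from reweighted sample covariances. We control the relevant products for all reweightings at once, and then integrate over the noise.

## 2 Contributions

1. **A population fluctuation law at finite noise.** Theorem 1 removes the training surrogate and uses only overlaps with the population input covariance. Corollary 1 also removes the test surrogate for Gaussian test inputs (3.1.1).
2. **Transfer without freeness.** Theorem 2 applies to Hessians at all trained parameters. With several neurons, the overlaps must be matrix-valued (3.1.2).
3. **A closed form at every stable minimum.** Theorem 3 extends the ridge formula of BS to nonconvex losses and non-Gaussian inputs, with a finite-sample error (3.2).
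4. **Optimality.** The rate $d^{-1/2}$ and the concentration hypothesis cannot be improved (3.3).

## 3 Results

### 3.1 Theoretical foundations

**Inputs.** Let $x_1,\dots,x_m\in\mathbb R^d$ be i.i.d., $\alpha=m/d$, and $\hat\Sigma=\frac1m\sum_i x_ix_i^\top$. Fix a deterministic $\Sigma\succeq0$, normally $\mathbb E[xx^\top]$, and $\kappa\ge2$ such that

$$\kappa^{-1}\le\alpha\le\kappa,\qquad\|\Sigma\|\le\kappa,\qquad\operatorname{tr}\Sigma\ge d/\kappa,\qquad\mathbb E\|\hat\Sigma\|^4\le\kappa^4.\tag{1}$$

Matrix norms are operator norms. With $\|Y\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|Y|/t}\le2\}$, set

$$\varepsilon=\frac1d+\sup_{\|A\|\le1}\left\|\frac{x^\top Ax-\operatorname{tr}\Sigma A}{d}\right\|_{\psi_1}.\tag{2}$$

We say that a statement holds *with high probability* if, outside an event of probability at most $e^{-m}$, it holds whenever $\|\hat\Sigma\|\le\kappa$. The letter $C$ denotes absolute constants.

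Two examples are $x=\Sigma^{1/2}z$ with independent standardized sub-Gaussian coordinates, and centered Lipschitz images of Gaussian vectors. In both, $\varepsilon=O(d^{-1/2})$ by the Hanson–Wright inequality (Rudelson & Vershynin, 2013; Adamczak, 2015). In both, $\mathbb P(\|\hat\Sigma\|>\kappa)$ is exponentially small for a large constant $\kappa$.

**Learning rules.** A parameter $w\in\mathbb R^k\otimes\mathbb R^d$ has preactivations $u_i(w)=d^{-1/2}(I_k\otimes x_i)^\top w$. A *learning rule* is a $C^1$ map from noise vectors $\xi\in\mathbb R^m$ to parameters $w(\xi)$ satisfying

$$(\Lambda\otimes I)w+\frac{\sqrt d}{m}\sum_{i=1}^m g_i(u_i(w),\xi_i)\otimes x_i=v.\tag{3}$$

The matrix $\Lambda\in\mathbb R^{k\times k}$, the vector $v$, and the $C^1$ functions $g_i:\mathbb R^k\times\mathbb R\to\mathbb R^k$ may depend arbitrarily on all inputs and clean labels. Put

$$D_i=\partial_ug_i,\qquad b_i=\partial_\xi g_i,\qquad K(D)=\frac1m\sum_iD_i\otimes x_ix_i^\top,\qquad M=\Lambda\otimes I+K(D).\tag{4}$$

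The rule is *$\kappa$-regular* if $\|\Lambda\|,\|D_i\|,|b_i|^2,\|M^{-1}\|\le\kappa$ for all $\xi$.

Our examples come from the loss

$$\mathcal L_{\rm train}(w,\xi)=\frac1m\sum_i\ell_i(u_i(w),\xi_i)+\frac{\lambda}{2d}|w|^2,\tag{5}$$

where the $\ell_i$ have bounded second derivatives. One instance is a tanh network under the log-cosh loss, with $k$ trainable first-layer neurons and fixed bounded later layers.

- If $d\,\mathcal L_{\rm train}$ is uniformly strongly convex, its minimizer is a regular rule. Here $\Lambda=\lambda I$, $g_i=\nabla_u\ell_i$, and $M=H_{\rm train}:=d\nabla^2\mathcal L_{\rm train}$.
- Without convexity, stack $T$ iterates of gradient descent on $d\,\mathcal L_{\rm train}$, with bounded step sizes and minibatch weights. This is a rule of width $kT$ whose $M$ is block lower triangular with identity diagonal. A finite Neumann series gives $\|M^{-1}\|\le(2\kappa^2)^T$ when $\|\Lambda\|,\|D_i\|,\|\hat\Sigma\|\le\kappa$. The rule is therefore regular with constant $(2\kappa^2)^T$.

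**Test Hessians.** A deterministic class $\mathcal A$ of $kd\times kd$ matrices of norm at most $\kappa$ is *admissible* if, for every $n\ge0$, it is covered by $e^{\kappa m(n+1)}$ balls of radius $2^{-n}$. A single such matrix is admissible. After replacing $\kappa$ by $(k\kappa)^C$, so is a bounded family $\{H_{\rm test}(w):|w|\le\kappa\sqrt d\}$ that is $\kappa d^{-1/2}$-Lipschitz in $w$. The test Hessian may thus be evaluated at a trained parameter.

Let $P_t$ and $\Pi_s$ be the eigenprojections of $\Sigma$ and of a symmetric matrix $A$. Write $\mu_\Sigma,\mu_A$ for their spectral probability measures and $\operatorname{Tr}_d$ for the partial trace over $\mathbb R^d$. Define the $k\times k$ overlap function by

$$O_{A,\Sigma}(s,t)\,\mu_A\{s\}\,\mu_\Sigma\{t\}=\tfrac1d\operatorname{Tr}_d[(I\otimes P_t)\Pi_s(I\otimes P_t)].$$

For $k=1$ this is the overlap function of BS.

**The response kernel.** Write $\operatorname{Im}Y=(Y-Y^*)/2i$. For complex $k\times k$ matrices with $\operatorname{Im}D_i\preceq0$ and $\operatorname{Im}Z\succ0$, consider

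$$\Gamma=\frac1m\sum_iD_i(I+SD_i)^{-1},\qquad S=\frac1\alpha\int t\,(t\Gamma-Z)^{-1}\mu_\Sigma(dt).\tag{6}$$

Proposition 2 in Appendix A shows that there is exactly one solution with $\operatorname{Im}S\succ0$. Let $p$ be the absolute integer in that proposition.

Given real symmetric $\Lambda,D_i$ and $E_i\succeq0$, let $\Gamma_\tau(\zeta)$ solve (6) with weights $D_i-\tau\zeta E_i$ and $Z=\zeta-\Lambda$. Here $\tau\in\{0,1\}$ and $\operatorname{Im}\zeta>0$, and we set $\Gamma_\tau(\bar\zeta)=\Gamma_\tau(\zeta)^*$. With $r=\kappa^{-9}$, define

$$\mathcal I_n[f]=\frac1{2\pi i}\oint_{|\zeta|=r}f(\zeta)\left(1-\frac{\zeta^2}{r^2}\right)^{2p+1}\frac{d\zeta}{\zeta^{n+1}},\qquad n=0,1,$$

$$\Phi_{\Lambda,D,E}(t)=\mathcal I_1\big[(t\Gamma_1+\Lambda-\zeta)^{-1}-(t\Gamma_0+\Lambda-\zeta)^{-1}\big].\tag{7}$$

For a rule, take two noise vectors $\xi,\tilde\xi\sim\mathcal N(0,\sigma^2I)$, jointly Gaussian with cross-covariance $\rho\sigma^2I$. Write

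$$\langle Y,\tilde Y\rangle=\begin{pmatrix}0&(Y\oplus\tilde Y)^\top\\Y\oplus\tilde Y&0\end{pmatrix},\qquad\beta_i=(0,0,b_i(\xi),b_i(\tilde\xi))\in\mathbb R^{4k}.$$

Set $\boldsymbol\Lambda=\langle\Lambda,\Lambda\rangle$, $\mathbf D_i=\langle D_i(\xi),D_i(\tilde\xi)\rangle$ and $\mathbf E_i=\beta_i\beta_i^\top$. The response kernel is

$$c(t)=\frac1\alpha\operatorname{sym}\int_0^1\mathbb E_{\xi,\tilde\xi}\big[\Phi_{\boldsymbol\Lambda,\mathbf D,\mathbf E}(t)\big]_{12}\,d\rho,\tag{8}$$

where $[\cdot]_{12}$ is a $k\times k$ block and $\operatorname{sym}$ takes the symmetric part. Besides $\kappa,\alpha,\Lambda,\mu_\Sigma$, this kernel uses only empirical distributions of the small derivatives $(D_i,b_i)$ at the two noise vectors. It involves no eigenvectors and no test data.

#### 3.1.1 Population overlaps set the cost of finite noise

**Theorem 1 (Population overlap fluctuation law).** *Assume (1), and let $\mathcal A$ be an admissible class of real symmetric matrices. With high probability, the following holds simultaneously for all $\kappa$-regular rules, all $\sigma>0$, and all quadratic test losses with $H_{\rm test}:=d\nabla^2\mathcal L_{\rm test}\in\mathcal A$.*

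*Let $\xi\sim\mathcal N(0,\sigma^2I)$, $\bar w=\mathbb E_\xi w(\xi)$, and $\Delta\mathcal L=\mathcal L_{\rm test}(w(\xi))-\mathcal L_{\rm test}(w(0))$. Then*

$$\mathbb E_\xi[\Delta\mathcal L]=\Delta_0+\frac{\sigma^2}{2}\iint\lambda_1\operatorname{tr}\big[O_{H_{\rm test},\Sigma}(\lambda_1,\lambda_2)c(\lambda_2)\big]\,\mu_{H_{\rm test}}(d\lambda_1)\mu_\Sigma(d\lambda_2)+\mathcal E,\tag{9}$$

*where $\Delta_0=\mathcal L_{\rm test}(\bar w)-\mathcal L_{\rm test}(w(0))$ and $|\mathcal E|\le(k\kappa)^C\sigma^2\varepsilon$.*

The term $\Delta_0$ vanishes under the assumption $\mathbb E[\Delta w]=0$ of BS. The theorem makes no expansion in $\sigma$, and the displacement can be as large as the parameter itself. When $\varepsilon=O(d^{-1/2})$, the error vanishes even if the width grows as a small power of $d$ and nonconvex gradient descent runs for a small multiple of $\log d$ steps.

*Proof sketch.* A Gaussian covariance identity expresses $\operatorname{Cov}(w)$ through products of Jacobians at two correlated noise vectors. Each product is a block of $H^{-1}K(E)H^{-1}$ for a symmetric matrix $H$ of the form (4). We approximate this matrix uniformly over all weights, so the dependence created by training does not matter. Appendices A and B give the full proof. □

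For Gaussian test inputs, the test loss need not be quadratic either. Let $x'\sim\mathcal N(0,\Sigma_{\rm test})$ with $\Sigma_{\rm test}$ deterministic, and put $u(w)=d^{-1/2}(I\otimes x')^\top w$. Consider $\mathcal L_{\rm test}(w)=\mathbb E\,\ell(u(w),u(w_*))$, where $\ell\in C^2(\mathbb R^{2k})$ has second derivatives bounded by $\kappa$.

**Corollary 1 (No surrogate for either loss).** *Assume (1) and $\|\Sigma_{\rm test}\|\le\kappa$. With high probability, for every $\kappa$-regular rule with $\sigma\le\kappa$ and $|\bar w|,|w_*|\le\kappa\sqrt d$,*

$$\big|\mathbb E_\xi\mathcal L_{\rm test}(w(\xi))-\mathbb E\,\ell(u(\bar w)+\tilde u,u(w_*))\big|\le(k\kappa)^C(\varepsilon+d^{-1/2}).$$

*Here $\tilde u\sim\mathcal N(0,V_+)$ is independent of $x'$, and $V_+$ is the positive part of*

$$V=\sigma^2\iint\lambda_1\,O_{\Sigma_{\rm test},\Sigma}(\lambda_1,\lambda_2)\,c(\lambda_2)\,\mu_{\Sigma_{\rm test}}(d\lambda_1)\mu_\Sigma(d\lambda_2).$$

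#### 3.1.2 Overlap transfer without freeness

Composition through a Markov kernel is a feature of freeness that goes back to Biane (1998). For the Hessians considered here, an approximate version holds without assuming freeness.

**Theorem 2 (Transfer law for trained Hessians).** *Assume (1). Fix a real symmetric $A$ and a real function $f$ with $|f|\le1$. With high probability, for all real symmetric $\Lambda,D_i$ of norm at most $\kappa$ and all $h\in C^{p+1}(\mathbb R)$, the matrix $H=\Lambda\otimes I+K(D)$ satisfies*

$$\left|\tfrac1d\operatorname{tr}f(A)h(H)-\iiint f(a)h(s)\operatorname{tr}\big[O_{A,\Sigma}(a,t)O_{H,\Sigma}(s,t)\big]\,\mu_A(da)\mu_H(ds)\mu_\Sigma(dt)\right|\le(k\kappa)^C\varepsilon\|h\|_{C^{p+1}}.$$

The proof is in Appendix C. For $k\ge2$, one cannot instead compose scalar overlaps through the population Hessian. Take standard Gaussian inputs, $\alpha=1$, $\Lambda=0$, and $D_i=\operatorname{diag}(1,1+s_i)$ with independent fair signs $s_i$. The population Hessian is $I$. For $A=\operatorname{diag}(1,-1)\otimes I$, scalar composition would therefore predict $\frac1d\operatorname{tr}AH^2\to0$. The two blocks of $H$ have limiting second moments $2$ and $3$, so the true limit is $-1$.

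### 3.2 A closed form holds at every stable minimum

We now return to the local setting of BS. Let $w$ be a local minimum of (5) at $\xi=0$, and evaluate $D_i=\nabla_u^2\ell_i$ and $b_i=\partial_\xi\nabla_u\ell_i$ there. Put $E_i=b_ib_i^\top$. Under centered uncorrelated noise of variance $\sigma^2$, the linearized displacement has covariance

$$C_{\rm train}=\sigma^2\alpha^{-1}H_{\rm train}^{-1}K(E)H_{\rm train}^{-1}.$$

With $\Lambda=\lambda I$, define the real symmetric matrices $\Gamma_*=\mathcal I_0[\Gamma_0]$ and $\Gamma_*'=\mathcal I_1[\Gamma_0-\Gamma_1]$. Set $R(t)=\max(t\Gamma_*+\lambda,\frac1{2\kappa})^{-1}$, where the maximum acts on eigenvalues.

**Theorem 3.** *Assume (1), and let $\mathcal A$ be as in Theorem 1. With high probability, the following holds for every $H_{\rm test}\in\mathcal A$, every loss (5), and every local minimum with $|\lambda|,\|D_i\|,|b_i|^2\le\kappa$ and $H_{\rm train}\succeq\kappa^{-1}I$:*

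$$\frac1{2d}\operatorname{tr}H_{\rm test}C_{\rm train}=\frac{\sigma^2}{2\alpha}\iint\lambda_1\lambda_2\operatorname{tr}\big[O_{H_{\rm test},\Sigma}(\lambda_1,\lambda_2)R(\lambda_2)\Gamma_*'R(\lambda_2)\big]\,\mu_{H_{\rm test}}(d\lambda_1)\mu_\Sigma(d\lambda_2)+\mathcal E,\tag{10}$$

*with $|\mathcal E|\le(k\kappa)^C\sigma^2\varepsilon$.*

*If all $D_i\succeq0$ and $\lambda\ge\kappa^{-1}$, then $\Gamma_*\succeq0$ solves (6) at $Z=-\lambda$ with some $S\succ0$, and $R(t)=(t\Gamma_*+\lambda)^{-1}$. In this case, with $B_i=D_i(I+SD_i)^{-1}$,*

$$\Gamma_*'=\frac1m\sum_i\left[(I+D_iS)^{-1}E_i(I+SD_i)^{-1}+\frac1\alpha B_i\Big(\int t^2R(t)\Gamma_*'R(t)\,\mu_\Sigma(dt)\Big)B_i\right].\tag{11}$$

The proof is in Appendix D. For ridge regression, $k=1$ and $D_i=E_i=1$. Setting $\tilde\lambda=\lambda/\Gamma_*$, equations (6) and (11) give

$$\frac{\Gamma_*'}{\Gamma_*^2}=\left(1-\frac1\alpha\int\frac{t^2\,\mu_\Sigma(dt)}{(t+\tilde\lambda)^2}\right)^{-1}=\frac{d\tilde\lambda}{d\lambda}.$$

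Thus (10) reduces to Theorem 3 of BS.

### 3.3 The rate and the hypothesis are optimal

**Proposition 1.** *Fix a symmetric $A$ with $\|A\|\le1$ and put $a_i=x_i^\top Ax_i/d$. There are two regular rules of width one with $\Delta_0=0$, the same $\Lambda$, and the same empirical distribution of derivatives, whose expected increments for $H_{\rm test}=A$ differ by*

$$\frac{\sigma^2}{2\alpha m}\sum_{j\le m/2}|a_{2j-1}-a_{2j}|.\tag{12}$$

*Consequently, for $k=1$ and fixed $\kappa,\sigma$:*

1. *For standard Gaussian inputs, no formula using only the information in (9) has uniform error $o(d^{-1/2})$.*
2. *Suppose (1) holds, $\Sigma=\mathbb E[xx^\top]$, $|x|^2\le\kappa d$, and $\mathbb P(\|\hat\Sigma\|>\kappa)\to0$. The error in (9), maximized over regular rules, tends to zero in probability for every bounded deterministic sequence of test Hessians if and only if $\varepsilon\to0$.*

*Proof.* Take $w(\xi)=\frac{\sqrt d}m\sum_ib_i\xi_ix_i$ with $b_i\in\{0,1\}$. This is one minibatch least-squares step on pure noise, with $\Lambda=1$ and $D_i=0$. Its expected increment is $\frac{\sigma^2}{2\alpha m}\sum_ib_ia_i$. From each pair $\{2j-1,2j\}$, let one rule select the index with larger $a_i$ and the other select the remaining index. This gives (12). Both rules receive the same prediction, so one of them has error at least half of (12).

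For standard Gaussian inputs and $A=I$, the variables $\sqrt d\,|a_{2j-1}-a_{2j}|$ are i.i.d., with mean bounded below and variance at most $4$. Chebyshev's inequality proves the first claim.

For the second, sufficiency is Theorem 1. The variables $a_1-\mathbb Ea_1$ are uniformly bounded, so they tend to zero in $\psi_1$ exactly when they do in $L^1$. If $\varepsilon\not\to0$, then along a subsequence there are matrices $A$ for which $\mathbb E|a_1-a_2|\ge\mathbb E|a_1-\mathbb Ea_1|$ stays bounded below. By Chebyshev's inequality, so does (12), with probability tending to one. □

## 4 Discussion

For the rules considered here, nonlinear training affects the cost of parameter fluctuations through the kernel $c$. The relevant orientation is still that of the test Hessian relative to the population input covariance. One kernel therefore describes every covariate shift in an admissible class.

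The results have limits. We do not predict the mean $\bar w$ or the distribution of the derivatives, both of which depend on the labels. Training of later layers is not covered. Our errors are additive and require a bound on an inverse Jacobian, so the dimension-free results cited above remain sharper for ill-conditioned ridge regression.

## References

R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20, 2015.

O. Ajanki, L. Erdős, and T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields* 173, 2019.

Anonymous. Beyond spectra: Eigenvector overlaps in loss geometry. Manuscript under review.

K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18, 2008.

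P. Biane. Processes with free increments. *Math. Z.* 227, 1998.

M. Celentano, C. Cheng, and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.

H. Cui. Influence diagnostics in high-dimensional M-estimation: Precise asymptotics. arXiv:2607.09250, 2026.

E. B. Davies. The functional calculus. *J. London Math. Soc.* 52, 1995.

C. Houdré, V. Pérez-Abreu, and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4, 1998.

Z. Liao and M. Mahoney. Hessian eigenspectra of more realistic nonlinear models. *NeurIPS*, 2021.

C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, 2021.

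R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.

A. Montanari and Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

N. Tripuraneni, B. Adlam, and J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234, 2021.

P. Yaskov. The necessary and sufficient conditions in the Marchenko–Pastur theorem. arXiv:1511.02711, 2015.

## A Resolvents under arbitrary reweighting

Throughout this appendix, $0<\eta\le1$ and

$$\|D_i\|,\|Z\|\le\kappa,\qquad\operatorname{Im}D_i\preceq0,\qquad\operatorname{Im}Z\succeq\eta I.\tag{13}$$

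We write $a\lesssim b$ for $a\le(k\kappa/\eta)^Cb$. Increasing $\kappa$ preserves (1) and admissibility. Replacing $\kappa$ by $(k\kappa)^C$, or $k$ by $4k$, does not change the meaning of $\lesssim$. We abbreviate $Z\otimes I$ to $Z$.

**Proposition 2.** *There is an absolute positive integer $p$ such that, under (1):*

*(a) Under (13), equation (6) has a unique solution with $\operatorname{Im}S\succ0$. It is continuous in $(D,Z)$, and $\|S\|,\|(\operatorname{Im}S)^{-1}\|,\|\Gamma\|\le(k\kappa/\eta)^p$.*

*(b) Let $\mathcal A$ be admissible, $G=(K(D)-Z)^{-1}$ and $\bar G=(\Gamma\otimes\Sigma-Z)^{-1}$. With high probability, for all $\eta$, all $(D,Z)$ satisfying (13), and all $F\in\mathcal A$,*

$$\tfrac1d|\operatorname{tr}F(G-\bar G)|\le(k\kappa/\eta)^p\varepsilon.$$

The proof combines the classical leave-one-out method with Dudley's chaining. Its stability step uses imaginary parts in the manner familiar from the matrix Dyson equation (Ajanki et al., 2019).

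### A.1 Preliminaries

Put $U_j=m^{-1/2}I_k\otimes x_j$. Then $K(D)=\sum_jU_jD_jU_j^\top$ and $\|K(D)\|\le\|\hat\Sigma\|\max_j\|D_j\|$. Define

$$\mathcal S[W]=\tfrac1m\operatorname{Tr}_d[(I\otimes\Sigma)W],\qquad\delta_j(W)=\|U_j^\top WU_j-\mathcal S[W]\|.$$

The map $\mathcal S$ preserves positivity, and $\delta_j$ is a seminorm. Applying (2) to the real and imaginary parts of each block gives, for deterministic $W$,

$$\|\delta_j(W)\|_{\psi_1}\le\varepsilon_0\|W\|,\qquad\varepsilon_0=2k^2\kappa\varepsilon.\tag{14}$$

For $k\times k$ matrices, let $B(D,S)=D(I+SD)^{-1}=(I+DS)^{-1}D$. Whenever both terms are defined,

$$B(D,S)-B(D,\tilde S)=-B(D,S)(S-\tilde S)B(D,\tilde S).\tag{15}$$

Suppose $\operatorname{Im}D\preceq0$ and $\operatorname{Im}S\succ0$. If $y+SDy=0$, multiplying by $(Dy)^*$ and taking imaginary parts gives $Dy=0$, hence $y=0$. Thus $B=B(D,S)$ is defined. With $N=(I+DS)^{-1}$, multiplication gives

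$$\operatorname{Im}B=N(\operatorname{Im}D)N^*-B(\operatorname{Im}S)B^*.$$

This identity and its counterpart for the other factorization of $B$ imply

$$-\operatorname{Im}B\succeq B(\operatorname{Im}S)B^*,\qquad-\operatorname{Im}B\succeq B^*(\operatorname{Im}S)B,\qquad\|B\|\le\|(\operatorname{Im}S)^{-1}\|.\tag{16}$$

Let $\omega=1+\|\hat\Sigma\|$. Define $\omega_j,\omega_{<j},\omega_{>j}$ in the same way, retaining in $\hat\Sigma$ only the indices $i\ne j$, $i<j$ and $i>j$, respectively. Put $n_j=1+|x_j|^2/m$. All four are at most $\omega$, and $\omega_j\le\omega_{<j}\omega_{>j}$.

Since $\operatorname{Im}(K(D)-Z)\preceq-\eta I$, we have $\|G\|\le1/\eta$ and $\operatorname{Im}G\succeq\eta GG^*$. Together with $\|G^{-1}\|\le\kappa\omega$, this yields

$$\operatorname{Im}\mathcal S[G]\succeq\eta\kappa^{-4}\omega^{-2}I.\tag{17}$$

Fix deterministic $(D,Z)$. Let $G_j$ be the resolvent with $D_j$ set to zero, and put

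$$S_j=\mathcal S[G_j],\qquad q_j=U_j^\top G_jU_j,\qquad\hat B_j=B(D_j,q_j).$$

The last matrix exists because $\det(I+D_jq_j)=\det G_j/\det G\ne0$. The Woodbury formula gives

$$G=G_j-G_jU_j\hat B_jU_j^\top G_j,\qquad GU_jD_j=G_jU_j\hat B_j,\qquad\hat B_j=D_j-D_jU_j^\top GU_jD_j.\tag{18}$$

In particular, $\|\hat B_j\|\lesssim n_j$. Applying (16) and (17) to $G_j$ gives $\|B(D_j,S_j)\|\lesssim\omega_j^2$.

### A.2 Uniform concentration

For deterministic $F$ with $\|F\|\le\kappa$, set

$$e_j=\operatorname{tr}FG-\operatorname{tr}FG_j+\operatorname{tr}\big(B(D_j,S_j)\mathcal S[G_jFG_j]\big).$$

Equations (15) and (18) give

$$|e_j|\lesssim n_j\omega_j^2\big(\delta_j(G_j)+\delta_j(G_jFG_j)\big).\tag{19}$$

Let $\mathbb E_j$ integrate over $x_{j+1},\dots,x_m$. Because $e_j-\operatorname{tr}FG$ does not depend on $x_j$,

$$\operatorname{tr}F(G-\mathbb EG)=\sum_j(\mathbb E_j-\mathbb E_{j-1})e_j.\tag{20}$$

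Integrate first over $x_j$, using Cauchy–Schwarz, (14) and $\mathbb E\omega^4\lesssim1$. This gives $\mathbb E|e_j|^2\lesssim\varepsilon^2$ and $|\mathbb E_{j-1}e_j|\lesssim\omega_{<j}^2\varepsilon$. Hence

$$\mathbb E|\operatorname{tr}F(G-\mathbb EG)|^2\lesssim m\varepsilon^2.\tag{21}$$

To bound $\sum_j|\mathbb E_je_j|$ uniformly, introduce the seminorms

$$Y_j(W)=\mathbb E_j[\pi_j\delta_j(W)],\qquad\pi_j=\omega_{>j}^3/\mathbb E\omega_{>j}^3.$$

Suppose each $W_j$ is a function of $(x_i)_{i\ne j}$ with $\|W_j\|\le1$. Since $\mathbb E_j\pi_j=1$, Jensen's inequality and (14) imply

$$\mathbb E_{j-1}e^{Y_j(W_j)/\varepsilon_0}\le\mathbb E_{j-1}\big[\pi_je^{\delta_j(W_j)/\varepsilon_0}\big]\le2.$$

Each $Y_j(W_j)$ depends only on $x_1,\dots,x_j$. Iterating and applying Markov's inequality gives

$$\mathbb P\Big(\sum_jY_j(W_j)>\varepsilon_0(m+s)\Big)\le e^{-s}.\tag{22}$$

Fix $\eta=2^{-\nu}$ with $\nu\ge0$ an integer. Let $\Theta$ be the set of $\theta=(D,Z,F)$ satisfying (13) with $F\in\mathcal A$, equipped with the maximum of the operator-norm distances. By the resolvent identity, there is a deterministic $L\lesssim1$ such that

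$$W_j^1(\theta)=\frac{G_j}{L\omega_j},\qquad W_j^2(\theta)=\frac{G_jFG_j}{L\omega_j}$$

are bounded by one and $1$-Lipschitz in $\theta$. When $\|\hat\Sigma\|\le\kappa$, we have $n_j,\omega_{<j}\le1+\kappa$. So (19) gives

$$|\mathbb E_je_j|\lesssim Y_j(W_j^1(\theta))+Y_j(W_j^2(\theta)).\tag{23}$$

The weights range over a bounded set of real dimension $2k^2m$. Thus $\Theta$ has $2^{-n}$-nets of logarithmic size $\lesssim m(n+1)$. Let $\theta_n$ be a nearest net point to $\theta$. For $a=1,2$, write

$$W_j^a(\theta)=W_j^a(\theta_0)+\sum_{n\ge1}\big(W_j^a(\theta_n)-W_j^a(\theta_{n-1})\big).$$

The term at level $n\ge0$ has norm at most $3\cdot2^{-n}$. As $\theta$ varies, it ranges over $N_n$ families indexed by $j$, with $\log N_n\lesssim m(n+1)$.

Apply (22) to each normalized family with $s=\log N_n+m(n+\nu+3)$. The total failure probability over $a,n,\nu$ is at most $2\sum_{n,\nu\ge0}e^{-m(n+\nu+3)}\le e^{-m}$. Outside this event,

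$$\sup_\theta\sum_jY_j(W_j^a(\theta))\lesssim m\varepsilon\sum_{n\ge0}2^{-n}(n+\nu+1)\lesssim m\varepsilon.$$

Together with (20) and (23), this proves, with high probability,

$$\sup_{\theta\in\Theta}|\operatorname{tr}F(G-\mathbb EG)|\lesssim m\varepsilon.\tag{24}$$

Rounding down to a dyadic value covers every $\eta$.

### A.3 The expectation

Let $t_1,\dots,t_d$ be the eigenvalues of $\Sigma$. Write (6) as $S=\mathcal T(S)$, where

$$\Gamma(S)=\frac1m\sum_iB(D_i,S),\qquad R_a(S)=(t_a\Gamma(S)-Z)^{-1},\qquad\mathcal T(S)=\frac1m\sum_at_aR_a(S).$$

Set $\tilde S=\mathbb E\mathcal S[G]$. By (17) and Jensen's inequality, $\|\tilde S\|,\|(\operatorname{Im}\tilde S)^{-1}\|\lesssim1$. Put $\tilde B_j=B(D_j,\tilde S)$ and $\tilde G=(\Gamma(\tilde S)\otimes\Sigma-Z)^{-1}$. By (16), $\|\tilde B_j\|\lesssim1$ and $\|\tilde G\|\le1/\eta$.

The matrix $G-G_j$ has rank at most $k$, so $\|S_j-\mathcal S[G]\|\lesssim1/m$. Combining this with (14) and (21) gives $\mathbb E\|q_j-\tilde S\|^2\lesssim\varepsilon^2$.

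With $F'=\tilde GF$, the resolvent identity and (18) yield

$$\operatorname{tr}F(G-\tilde G)=\sum_j\operatorname{tr}\big(\mathcal S[F'G]\tilde B_j-U_j^\top F'G_jU_j\hat B_j\big).$$

By (15) and the rank bound, each summand has modulus

$$\lesssim m^{-1}+n_j\|q_j-\tilde S\|+n_j\delta_j(F'G_j).$$

Cauchy–Schwarz gives the first estimate below. The second follows by taking $F=\mathsf e_{ab}\otimes\Sigma$, where $\mathsf e_{ab}$ are the matrix units:

$$|\operatorname{tr}F(\mathbb EG-\tilde G)|\lesssim m\varepsilon,\qquad\|\tilde S-\mathcal T(\tilde S)\|\lesssim\varepsilon.\tag{25}$$

### A.4 The self-consistent equation

*Existence.* Form a replicated model with $nm$ inputs from $\mathcal N(0,\Sigma\otimes I_n)$, repeating each weight $n$ times. The map $\mathcal T$ is unchanged. Assumption (1) holds with $\kappa^C$ in place of $\kappa$, and the quantity (2) tends to zero as $n\to\infty$. The matrices $\tilde S$ lie in a compact set on which $\|\tilde S\|,\|(\operatorname{Im}\tilde S)^{-1}\|\lesssim1$. By (25), any limit point $S$ is a fixed point. It satisfies the same bounds, and $\|\Gamma(S)\|\lesssim1$ by (16).

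*Stability.* Return to the original $\tilde S$, and set

$$V_{ai}=\frac{t_a}mR_a(S)B(D_i,S),\qquad\tilde V_{ai}=\frac{t_a}mB(D_i,\tilde S)R_a(\tilde S).$$

By (15), $\mathcal T(S)-\mathcal T(\tilde S)=\sum_{a,i}V_{ai}(S-\tilde S)\tilde V_{ai}$. Taking imaginary parts of the resolvents $R_a$ and using (16) gives

$$\sum_{a,i}V_{ai}(\operatorname{Im}S)V_{ai}^*\preceq\operatorname{Im}S-\gamma I,\qquad\sum_{a,i}\tilde V_{ai}^*(\operatorname{Im}\tilde S)\tilde V_{ai}\preceq\operatorname{Im}\mathcal T(\tilde S)-\gamma I.$$

Here $\gamma>0$ is a common lower bound for $\frac\eta m\sum_at_a\|R_a^{-1}\|^{-2}$ at $S$ and $\tilde S$. We may take $\gamma^{-1}\lesssim1$.

Put $e=\|\tilde S-\mathcal T(\tilde S)\|$. If $e\le\gamma$, the second sum is at most $\operatorname{Im}\tilde S$. Consider the norm

$$\|Y\|_\circ=\|(\operatorname{Im}S)^{-1/2}Y(\operatorname{Im}\tilde S)^{-1/2}\|.$$

By the operator Cauchy–Schwarz inequality, $Y\mapsto\sum V_{ai}Y\tilde V_{ai}$ contracts this norm by the factor $(1-\gamma/\|S\|)^{1/2}$. Therefore $\|S-\tilde S\|\lesssim e$. If $e>\gamma$, the same conclusion follows from $\|S\|,\|\tilde S\|\lesssim1$.

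The contraction also applies to any two fixed points with positive imaginary part, which proves uniqueness. Uniqueness and compactness give continuity. Finally, (15) and (25) give $\|\bar G-\tilde G\|\lesssim\varepsilon$. Combining this with (24) and (25) proves Proposition 2. □

When $D_i$ and $Z$ equal their transposes, uniqueness shows that $S$ and $\Gamma$ do too. Hence $\Phi(t)$, $\Gamma_*$ and $\Gamma_*'$ are real symmetric.

## B The fluctuation law

From now on, $\lesssim$ hides only a factor $(k\kappa)^C$, and powers of $\eta=|\operatorname{Im}\zeta|$ are displayed. For a matrix-valued function, write $\Phi(\Sigma)=\sum_t\Phi(t)\otimes P_t$.

### B.1 Reaching the real axis

Proposition 2 degenerates at real spectral parameters. We use the classical device of multiplying by a polynomial that vanishes where the contour crosses the real axis. On $|\zeta|=r$ we have $|1-\zeta^2/r^2|=2\eta/r$, so

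$$\|f(\zeta)\|\le a\eta^{-2p-1}\quad\Longrightarrow\quad\|\mathcal I_0[f]\|+\|\mathcal I_1[f]\|\lesssim a.\tag{26}$$

If $f$ is holomorphic near the closed disc, then $\mathcal I_0[f]=f(0)$ and $\mathcal I_1[f]=f'(0)$, because the polynomial equals $1+O(\zeta^2)$.

**Proposition 3.** *Let $\mathcal A$ be admissible. With high probability, the following holds for all $F\in\mathcal A$ and all real symmetric $\Lambda,D_i,E_i$ with $\|\Lambda\|,\|D_i\|\le\kappa$ and $0\preceq E_i\preceq2\kappa I$. If $H=\Lambda\otimes I+K(D)$ satisfies $\|H^{-1}\|\le\kappa$, then*

$$\tfrac1d\big|\operatorname{tr}F\big(H^{-1}K(E)H^{-1}-\Phi_{\Lambda,D,E}(\Sigma)\big)\big|\lesssim\varepsilon.$$

*Proof.* Define

$$G_\tau(\zeta)=\big(H-\zeta(I+\tau K(E))\big)^{-1},\qquad\bar G_\tau(\zeta)=\big(\Gamma_\tau(\zeta)\otimes\Sigma+\Lambda\otimes I-\zeta\big)^{-1}.$$

Even under the weaker bound $\|\hat\Sigma\|\le6\kappa^2$,

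$$r\|I+K(E)\|\le13\kappa^{-6}<\frac1{2\kappa}.\tag{27}$$

Thus $G_\tau$ is holomorphic near the closed disc, and $\mathcal I_1[G_1-G_0]=H^{-1}K(E)H^{-1}$.

On the upper semicircle, the weights $D_i-\tau\zeta E_i$ and $Z=\zeta-\Lambda$ satisfy (13) with $2\kappa$ in place of $\kappa$. Apply Proposition 2 to $\mathcal A\cup\mathcal A^*$, and take adjoints on the lower semicircle. This gives

$$\tfrac1d|\operatorname{tr}F(G_\tau(\zeta)-\bar G_\tau(\zeta))|\lesssim\varepsilon\eta^{-p}.\tag{28}$$

Now use (26) and (7). □

### B.2 Proof of Theorem 1

Let $J(\xi)$ be the Jacobian of $w$. Differentiating (3) gives $\partial_{\xi_i}w=-\alpha^{-1/2}M^{-1}U_ib_i$. In particular, $\|J\|\lesssim1$.

The Gaussian covariance identity (see Houdré et al., 1998) states that, for a $C^1$ map with bounded Jacobian,

$$\operatorname{Cov}(w(\xi))=\sigma^2\int_0^1\mathbb E[J(\xi)J(\tilde\xi)^\top]\,d\rho,\tag{29}$$

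where $(\xi,\tilde\xi)$ is the correlated pair used in (8). Marking evaluation at $\tilde\xi$ by a tilde,

$$J\tilde J^\top=\alpha^{-1}M^{-1}K\big((b_i\tilde b_i^\top)_i\big)\tilde M^{-\top}.$$

The symmetric matrix $\mathbf H=\boldsymbol\Lambda\otimes I+K(\mathbf D)$ is the usual Hermitization of $M\oplus\tilde M$, so $\|\mathbf H^{-1}\|\le\kappa$. Block multiplication gives

$$J\tilde J^\top=\alpha^{-1}\big[\mathbf H^{-1}K(\mathbf E)\mathbf H^{-1}\big]_{12}.$$

Apply Proposition 3 at width $4k$ to the class $\{\frac12(\mathsf e_{12}+\mathsf e_{21})\otimes A:A\in\mathcal A\}$, with $4\times4$ matrix units. Its event depends only on the inputs, so the estimate holds for every rule and every $(\xi,\tilde\xi)$. Integrating as in (29) gives

$$\tfrac1d\big|\operatorname{tr}A\big(\operatorname{Cov}(w)-\sigma^2c(\Sigma)\big)\big|\lesssim\sigma^2\varepsilon\qquad(A\in\mathcal A).\tag{30}$$

For a quadratic test loss, $\mathbb E_\xi[\Delta\mathcal L]=\Delta_0+\frac1{2d}\operatorname{tr}H_{\rm test}\operatorname{Cov}(w)$. Expanding in eigenprojections gives

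$$\tfrac1d\operatorname{tr}A\,c(\Sigma)=\iint s\operatorname{tr}[O_{A,\Sigma}(s,t)c(t)]\,\mu_A(ds)\mu_\Sigma(dt).\tag{31}$$

Equations (30) and (31) prove (9). □

### B.3 Proof of Corollary 1

Let $Q(w)$ be the covariance of $(u(w),u(w_*))$. Then $\mathcal L_{\rm test}(w)=\phi(Q(w))$, where $\phi(Q)$ is the mean of $\ell$ under $\mathcal N(0,Q)$. Gaussian interpolation gives

$$|\phi(Q)-\phi(Q')|\le\frac\kappa2\sum_{a,b}|Q_{ab}-Q'_{ab}|.$$

The Gaussian Poincaré inequality and $\|J\|\lesssim1$ imply $\mathbb E|w|^2\lesssim d$. Each entry of $Q(w(\xi))$ has $\xi$-gradient of norm $\lesssim(|w|+|w_*|)/d$, and hence variance $\lesssim1/d$. Therefore

$$|\mathbb E\phi(Q(w))-\phi(\mathbb EQ(w))|\lesssim d^{-1/2}.$$

Moreover, $\mathbb EQ(w)=Q(\bar w)+(\hat V\oplus0)$, where

$$\hat V_{ab}=\tfrac1d\mathbb E(w_a-\bar w_a)^\top\Sigma_{\rm test}(w_b-\bar w_b).$$

Apply (30) to the matrices $\frac12(\mathsf e_{ab}+\mathsf e_{ba})\otimes\Sigma_{\rm test}$. This gives $\|\hat V-V\|_F\lesssim\varepsilon$. Since $\hat V\succeq0$, also $\|\hat V-V_+\|_F\lesssim\varepsilon$. The Lipschitz bound on $\phi$ completes the proof. □

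## C Proof of the transfer law

Let $F=f(A)$, and define

$$\mathcal PF=\sum_t\frac{\operatorname{Tr}_d[(I\otimes P_t)F]}{\operatorname{rank}P_t}\otimes P_t.$$

This is the orthogonal projection of $F$ onto matrices of the form $\sum_tY_t\otimes P_t$, and $\|\mathcal PF\|\le1$. By the definition of the overlaps, the triple integral in Theorem 2 equals $\frac1d\operatorname{tr}(\mathcal PF)h(H)$.

Every $\bar G$ has the form $\sum_tY_t\otimes P_t$, so $\operatorname{tr}(F-\mathcal PF)\bar G=0$. Proposition 2, with $Z=z-\Lambda$ and an enlarged $\kappa$, therefore gives

$$\tfrac1d|\operatorname{tr}(F-\mathcal PF)(H-z)^{-1}|\lesssim\varepsilon|\operatorname{Im}z|^{-p}$$

for $|\operatorname{Re}z|\le3\kappa^2$ and $0<|\operatorname{Im}z|\le1$. Since $\|H\|\le2\kappa^2$, we may smoothly cut off $h$ so that its support lies in $[-3\kappa^2,3\kappa^2]$.

The Helffer–Sjöstrand formula (Davies, 1995) represents

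$$h(H)=\frac1\pi\int\bar\partial\tilde h(z)(H-z)^{-1}\,d^2z,$$

where $\tilde h$ is supported in this rectangle and $|\bar\partial\tilde h(z)|\le C\|h\|_{C^{p+1}}|\operatorname{Im}z|^p$. Integrating the resolvent estimate proves Theorem 2. □

## D Proof of the closed form

Write $H=H_{\rm train}$, $G=H^{-1}$, $\Xi=GK(E)G$, and

$$N=\Gamma_*\otimes\Sigma+\lambda,\qquad N'=\Gamma_*'\otimes\Sigma,\qquad R=R(\Sigma),\qquad\chi=(I-2\kappa N)_+.$$

Then $NR+\chi=I$. Proposition 2(a) and (26) give the deterministic bounds $\|\Gamma_*\|,\|\Gamma_*'\|\lesssim1$.

We apply Proposition 2 to the matrices $(\mathsf e_{ab}\otimes\Sigma^j)F$ and their adjoints, where $j\in\{0,1\}$ and

$$F\in\{I,\ \chi,\ RA,\ RN'RA\},\qquad A\in\mathcal A.\tag{32}$$

In forming this class, let $\lambda$ and the symmetric matrices $\Gamma_*,\Gamma_*'$ range over all values satisfying their bounds. The class is then deterministic. Scalar Lipschitz functions act on symmetric $k\times k$ matrices as Lipschitz maps in Frobenius norm. The class is thus a finite union of Lipschitz images of $\mathcal A$ times a bounded set of dimension $O(k^2)$. It is admissible with $(k\kappa)^C$ in place of $\kappa$, so (28) holds throughout the class.

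### D.1 Two approximate identities

For $|\zeta|\le r$, the bound $H\succeq\kappa^{-1}I$ and (27) give $\operatorname{Re}G_\tau\succeq G_\tau G_\tau^*/(2\kappa)$. Hence $\|\mathcal S[G_\tau]^{-1}\|\lesssim1$. The function

$$\hat\Gamma_\tau(\zeta)=\tfrac1m\operatorname{Tr}_d[I+(\zeta-\lambda)G_\tau(\zeta)]\;\mathcal S[G_\tau(\zeta)]^{-1}$$

is therefore holomorphic near the disc, with norm $\lesssim1$. The deterministic resolvent satisfies the corresponding exact identity

$$\Gamma_\tau\mathcal S[\bar G_\tau]=\tfrac1m\operatorname{Tr}_d[I+(\zeta-\lambda)\bar G_\tau].$$

Subtracting, and using (28) and $\|\Gamma_\tau\|\lesssim\eta^{-p}$, gives $\|\hat\Gamma_\tau-\Gamma_\tau\|\lesssim\varepsilon\eta^{-2p}$. By (26),

$$\|\hat\Gamma_0(0)-\Gamma_*\|+\|(\hat\Gamma_0-\hat\Gamma_1)'(0)-\Gamma_*'\|\lesssim\varepsilon.\tag{33}$$

Also $\hat\Gamma_1(0)=\hat\Gamma_0(0)$.

For $F$ in (32), consider the holomorphic function

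$$h_\tau(\zeta)=\tfrac1d\operatorname{tr}F\big[G_\tau(\hat\Gamma_\tau\otimes\Sigma+\lambda-\zeta)-I\big].$$

Its bracket equals

$$(G_\tau-\bar G_\tau)(\hat\Gamma_\tau\otimes\Sigma+\lambda-\zeta)+\bar G_\tau\big((\hat\Gamma_\tau-\Gamma_\tau)\otimes\Sigma\big).$$

Thus $|h_\tau|\lesssim\varepsilon\eta^{-2p-1}$ on the circle, and (26) gives $|h_0(0)|+|h_1'(0)-h_0'(0)|\lesssim\varepsilon$.

Write $\approx$ for equality up to an error $\lesssim d\varepsilon$. Using (33), we obtain

$$\operatorname{tr}FGN\approx\operatorname{tr}F,\qquad\operatorname{tr}F\Xi N\approx\operatorname{tr}FGN'.\tag{34}$$

### D.2 Inversion

Take $F=\chi$ in the first identity of (34). Since $0\preceq G\preceq\kappa I$ and $N\chi\preceq\chi/(2\kappa)$,

$$\operatorname{tr}\chi\approx\operatorname{tr}GN\chi\le\tfrac12\operatorname{tr}\chi.$$

Hence $\operatorname{tr}\chi\lesssim d\varepsilon$. Because $\chi\succeq0$, we may replace $I$ by $NR$ inside a trace of bounded matrices at this cost. Doing so twice, and using (34) with $F=RA$ and $F=RN'RA$, gives

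$$\operatorname{tr}A\Xi\approx\operatorname{tr}RA\,\Xi N\approx\operatorname{tr}N'RA\,G\approx\operatorname{tr}RN'RA\,GN\approx\operatorname{tr}RN'RA.$$

Multiplying by $\sigma^2/(2\alpha d)$ and expanding as in (31) proves (10).

### D.3 Convex losses

Suppose $D_i\succeq0$ and $\lambda\ge\kappa^{-1}$. Use the replicated Gaussian models of A.4, repeating the $E_i$ as well. Their Hessians satisfy $H\succeq\kappa^{-1}I$. Their sample covariances satisfy $\|\hat\Sigma\|\le6\kappa^2$ with probability tending to one. Choose a realization of each sufficiently large model on which this bound and Proposition 2 hold.

By the strict inequality in (27), the functions $\hat\Gamma_\tau$ and $\mathcal S[G_\tau]$ are holomorphic and uniformly bounded on a common disc of radius greater than $r$. At its nonreal points, the estimates in D.1 show that they converge to the solutions $\Gamma_\tau,S_\tau$ of (6). Vitali's theorem extends these solutions holomorphically to the disc. Consequently,

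$$\Gamma_*=\Gamma_0(0)=\Gamma_1(0),\qquad\Gamma_*'=(\Gamma_0-\Gamma_1)'(0).$$

The uniform lower bound on $\operatorname{Re}\mathcal S[G_\tau]$ gives $S:=S_0(0)=S_1(0)\succ0$. Since $D_i\succeq0$, every $I+SD_i$ is invertible, and the first equation of (6) gives $\Gamma_*\succeq0$. Both equations therefore hold near $\zeta=0$, and $R(t)=(t\Gamma_*+\lambda)^{-1}$.

Finally, the differential of $B$ is

$$dB=(I+DS)^{-1}(dD)(I+SD)^{-1}-B(dS)B.$$

Differentiating the second equation of (6) and subtracting the cases $\tau=0,1$ gives

$$(S_0-S_1)'(0)=-\frac1\alpha\int t^2R(t)\Gamma_*'R(t)\,\mu_\Sigma(dt).$$

Substitution into the differentiated first equation yields (11). □
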